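# Exact Geometric Rates for the Sign-Perturbed Sums Identification Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sign-Perturbed Sums (SPS) builds distribution-free confidence regions of level $1-q/m$ from $m-1$ random sign sequences. Its known sample complexity bounds are derived from the case $m=2$, so their geometric rates do not depend on $q$. We determine the true rate under $\sigma$-subgaussian noise. For a constant in noise, the worst-case probability that the SPS interval reaches distance $\varepsilon$ from the true parameter is of exact order $n^{-q/2}\rho_q(\varepsilon/\sigma)^n$. Here $\rho_q$ is an explicit finite sum, strictly decreasing in $q$, and $\rho_1$ is the previously known rate. For linear regression in any dimension, with arbitrary full-rank regressors, we prove non-asymptotic upper and lower bounds that differ only by a polynomial factor. They show that the ellipsoidal outer approximation has the same exponent as the SPS region, and that no other statistic of the sign-perturbed residuals has a better one.

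*Keywords:* randomized methods, system identification, confidence regions, sample complexity, error exponents

## 1. Introduction

A model identified from noisy data is useful only together with a statement about its accuracy. The classical theory supplies such statements through limit theorems (Ljung, 1999). Methods such as LSCR (Campi and Weyer, 2005) and Sign-Perturbed Sums (SPS; Csáji et al., 2015) supply them for every sample size, without knowledge of the noise distribution.

SPS compares a reference sum with $m-1$ sign-perturbed sums, and accepts a parameter if at least $q$ of them exceed the reference in norm. For independent symmetric noises, the resulting region $\mathcal C_p$ has coverage exactly $p=1-q/m$. It is strongly consistent (Weyer et al., 2017), and it is contained in an efficiently computable ellipsoid $\mathcal O_p$. Kolumbán et al. (2015) extended the construction to other perturbations and statistics. In one dimension, SPS is closely related to the subsample intervals of Hartigan (1969).

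The sample complexity of SPS was first studied by Szentpéteri and Csáji (2024a). Their main result, Theorem 3, concerns a constant $\theta^*$ observed in $\sigma$-subgaussian noise and reads

$$
\mathbb P\Big(\sup_{\theta\in\mathcal C_p}|\theta-\theta^*|\ge\varepsilon\Big)\le 4(m-q)\Big(\tfrac12+\tfrac12e^{-\varepsilon^2/(2\sigma^2)}\Big)^{n-1}.\tag{1}
$$

The same authors later bounded the diameter of $\mathcal C_p$ (2024b) and the radius of $\mathcal O_p$ (2024c) in dimension $d$, under excitation and coherence conditions. They also treated ridge regression (2026). Zinovev (2026) proved the asymptotic efficiency of a related outer approximation for a mean vector. Koning and Hemerik (2022) compared the power of tests based on random and on designed sign sequences.

The bounds in Szentpéteri and Csáji (2024a,b,c) have the right $n^{-1/2}$ scaling. However, each is proved for $m=2$ and then extended by a union bound. This argument cannot detect that a larger $q$ changes the geometric rate itself.

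This paper finds the exact rate. Its contributions are the following:

1. We determine the worst case of the probability in (1) up to constant factors. It is $n^{-q/2}\rho_q(\varepsilon/\sigma)^n$, with $\rho_q$ given in (3). This is exponentially smaller than (1) for every $q\ge2$, and smaller by a factor of order $\sqrt n$ for $q=1$.
2. In every dimension, we determine the corresponding probability up to a polynomial factor, both for $\mathcal C_p$ and for $\mathcal O_p$. The regressors only need to have full rank.
3. We show that the resulting exponent is optimal among all statistics of the sign-perturbed residuals. If $q\to\infty$ at a fixed level, it is optimal among all confidence regions.

The function $\rho_q$ is known in information theory: $-\ln\rho_q$ is Gallager's function $E_0(q)$ for the binary-input Gaussian channel. Gallager's function governs the list decoding of random codes with list size $q$ (Gallager, 1968, Exercise 5.20). For discrete channels, the tightness of random coding exponents was shown by Gallager (1973) and, for lists, by Merhav (2014). Our starting point is that testing one parameter by SPS under Gaussian noise is a list decoding problem. The remaining work is to handle all subgaussian noises, all false parameters simultaneously, and the outer ellipsoid.

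Section 2 recalls the algorithm. Section 3 contains the results and their proofs. Section 4 evaluates the bounds in an example, and Section 5 concludes.

## 2. The Sign-Perturbed Sums algorithm

### 2.1 Problem setting and main assumptions

The data are generated by

$$
y_t=\varphi_t^{\mathsf T}\theta^*+w_t,\qquad t=1,\dots,n,\tag{2}
$$

where $\varphi_t,\theta^*\in\mathbb R^d$. We use the following assumptions.

- **A1** *The noises $w_t$ are independent and symmetric about zero.*
- **A2** *The regressors are deterministic, and $\bar R_n\doteq\frac1n\sum_t\varphi_t\varphi_t^{\mathsf T}$ is invertible.*
- **A3** *For all $t$ and $\lambda\in\mathbb R$, we have $\mathbb E\,e^{\lambda w_t}\le e^{\lambda^2\sigma^2/2}$.*

Random exogenous regressors are handled by conditioning. We write $\sup_w$ for the supremum over all noise distributions satisfying A1 and A3 with a given $\sigma>0$. "Gaussian noise" means i.i.d. $\mathcal N(0,\sigma^2)$ noise. In the proofs we rescale so that $\sigma=1$.

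The Euclidean norm is $\|\cdot\|$, and $\|v\|_n\doteq(v^{\mathsf T}\bar R_nv)^{1/2}$. The symbol $\circ$ denotes the coordinatewise product, and $Z$ is a standard normal variable.

### 2.2 The SPS algorithm and its theoretical properties

Fix integers $m>q\ge1$ and put $p=1-q/m$. Let $\alpha_{0,t}=1$, and let $\alpha_{i,t}$, for $1\le i<m$, be i.i.d. Rademacher signs. Let $\pi$ be a uniform random permutation of $\{0,\dots,m-1\}$. The signs, $\pi$ and the noise are independent. With the residuals $\nu_t(\theta)\doteq y_t-\varphi_t^{\mathsf T}\theta$, define

$$
S_i(\theta)\doteq\bar R_n^{-1/2}\,\frac1n\sum_{t=1}^n\alpha_{i,t}\varphi_t\nu_t(\theta),
$$

$$
\mathcal C_p\doteq\big\{\theta:\ \|S_i(\theta)\|\succ_\pi\|S_0(\theta)\|\text{ for at least }q\text{ indices }i\ge1\big\},
$$

where $\succ_\pi$ is $>$ with ties broken by $\pi$.

**Theorem 1** (Csáji et al., 2015). *Under A1 and A2, $\mathbb P(\theta^*\in\mathcal C_p)=p$.*

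If $\hat\theta_n$ is the least-squares estimate, then $\|S_0(\theta)\|=\|\theta-\hat\theta_n\|_n$. Put

$$
\gamma_i\doteq\sup\{\|S_0(\theta)\|:\ \|S_0(\theta)\|\le\|S_i(\theta)\|\}\in[0,\infty],
$$

and let $\gamma$ be the $q$th largest of $\gamma_1,\dots,\gamma_{m-1}$. The outer approximation is

$$
\mathcal O_p\doteq\{\theta:\ \|\theta-\hat\theta_n\|_n\le\gamma\}\supseteq\mathcal C_p .
$$

## 3. Sample complexity of SPS

We first introduce the rate function and prove a lower bound that holds in every dimension. We then match it for a constant in noise, for scalar regression, and for general regression.

### 3.1 The rate function and a lower bound

For an integer $k\ge1$ and $a\in\mathbb R$, let

$$
\rho_k(a)\doteq2^{-k}\sum_{j=0}^k\binom kj\exp\Big(-\frac{2j(k+1-j)}{(k+1)^2}\,a^2\Big).\tag{3}
$$

For example, $\rho_1(a)=\frac12+\frac12e^{-a^2/2}$ and $\rho_2(a)=\frac14+\frac34e^{-4a^2/9}$.

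**Lemma 2.** *Let $\beta=2J/(k+1)$ with $J\sim\mathrm{Bin}(k,1/2)$, and let $\bar s$ be the mean of $k+1$ independent Rademacher signs. Then*

$$
\rho_k(a)=\mathbb E\,e^{-a^2(\beta-\beta^2/2)}=\mathbb E\,e^{-a^2(1-\bar s^2)/2}=e^{-a^2/2}\,\mathbb E\cosh^{k+1}\!\Big(\frac{aZ}{k+1}\Big).\tag{4}
$$

*Moreover, $|(\ln\rho_k)'(a)|\le|a|$ and*

$$
\frac{k-a^2}{k+1-a^2}\cdot\frac{a^2}2\ \le\ -\ln\rho_k(a)\ \le\ \frac k{k+1}\cdot\frac{a^2}2,\tag{5}
$$

*where the left inequality requires $a^2<k+1$. For $a\neq0$, the sequence $\rho_k(a)$ decreases strictly to $e^{-a^2/2}$.*

**Proof.** The first identity restates (3). Given that the first sign is $1$, the mean $\bar s$ is distributed as $1-\beta$, which gives the second. For the third, write $e^{a^2\bar s^2/2}=\mathbb E[e^{a\bar sZ}\mid\bar s]$ and average over the signs. Differentiating the second expression gives the bound on the derivative.

The right inequality in (5) is Jensen's inequality with $\mathbb E\bar s^2=1/(k+1)$. For the left one, $\cosh z\le e^{z^2/2}$ gives $\rho_k(a)\le e^{-a^2/2}(1-u)^{-1/2}$, where $u=a^2/(k+1)$. Then use $-\ln(1-u)\le u/(1-u)$.

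Finally, the mean of $k+2$ signs is the average of its leave-one-out means, and $s\mapsto e^{a^2s^2/2}$ is strictly convex. Hence $\rho_{k+1}(a)<\rho_k(a)$. The limit follows from (5). $\square$

The following standard inequality will replace the reduction to $m=2$.

**Lemma 3.** *Let $E_1,\dots,E_{m-1}$ be exchangeable events and $1\le k\le q$. The probability that at least $q$ of them occur is at most $B_k\,\mathbb P(E_1\cap\dots\cap E_k)$, where*

$$
B_k\doteq\binom{m-1}k\Big/\binom qk\le\Big(\frac e{1-p}\Big)^k .
$$

**Proof.** Apply Markov's inequality to $\binom Nk$, where $N$ counts the events that occur. The bound on $B_k$ follows from $\binom{m-1}k\le(em/k)^k$ and $\binom qk\ge(q/k)^k$. $\square$

Our lower bound allows an arbitrary statistic $\Psi$. SPS corresponds to $\Psi(\nu)=\|\bar R_n^{-1/2}\sum_t\varphi_t\nu_t\|$.

**Theorem 4.** *Let the noise be Gaussian. Fix $\theta$ and a measurable $\Psi:\mathbb R^n\to\mathbb R$, and put $a_t=\varphi_t^{\mathsf T}(\theta^*-\theta)/\sigma$. The probability that $\Psi(\alpha_i\circ\nu(\theta))\succ_\pi\Psi(\nu(\theta))$ holds for at least $q$ indices $i\ge1$ is at least*

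$$
\frac1{4\cdot11^q}\Big(1+\sum_{t=1}^n(a_t^2+a_t^4)\Big)^{-q/2}\prod_{t=1}^n\rho_q(a_t).
$$

**Proof.** We have $\nu(\theta)=a+w$. Put $x=\|a\|^2$ and $G=\prod_t\rho_q(a_t)$.

Take an additional independent Rademacher vector $s_0$, and set $s_j=s_0\circ\alpha_j$ and $Y=s_0\circ\nu(\theta)$. Then $s_0,\dots,s_q$ are i.i.d. and $\alpha_j\circ\nu(\theta)=s_j\circ Y$. Given the signs, $Y\sim\mathcal N(s_0\circ a,I)$.

Let $F_j$ be the event that $\Psi(s_j\circ Y)$ is the $\succ_\pi$-smallest among the indices $0,\dots,q$. These events form a partition, and it suffices to bound $\mathbb P(F_0)$ from below.

Under a new measure $\mathbb P'$, let $Y$ be standard normal and independent of the signs and $\pi$. Put $\ell_j=\sum_ta_ts_{j,t}Y_t$, and let $\bar\ell$ be the mean of $\ell_0,\dots,\ell_q$. The indices are exchangeable under $\mathbb P'$, so

$$
\mathbb P(F_0)=e^{-x/2}\,\mathbb E'[e^{\ell_0}\mathbb I_{F_0}]=\frac{e^{-x/2}}{q+1}\sum_{j=0}^q\mathbb E'[e^{\ell_j}\mathbb I_{F_j}]\ge\frac{e^{-x/2}}{q+1}\,\mathbb E'e^{\min_j\ell_j}.
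$$

By (4), $e^{-x/2}\,\mathbb E'e^{\bar\ell}=G$. Let $\tilde{\mathbb P}$ have density proportional to $e^{\bar\ell}$ with respect to $\mathbb P'$. Then

$$
\mathbb P(F_0)\ge\frac G{q+1}\,\tilde{\mathbb E}\,e^{\min_j\ell_j-\bar\ell}.\tag{6}
$$

Under $\tilde{\mathbb P}$ and given $Y$, the signs are independent, and $\ell_0,\dots,\ell_q$ are i.i.d. with variance at most $\tau^2\doteq\sum_ta_t^2Y_t^2$. By Chebyshev's inequality, some interval of length $4\tau$ has conditional probability at least $3/4$. Cover it by at most $1+4\tau$ disjoint unit intervals. By convexity of $u\mapsto u^{q+1}$, all the $\ell_j$ fall into the same one of these intervals with conditional probability at least $(3/4)^{q+1}(1+4\tau)^{-q}$. On this event, $\min_j\ell_j-\bar\ell\ge-1$.

Under $\tilde{\mathbb P}$ and given the signs, $Y_t$ is normal with variance $1$ and mean at most $|a_t|$ in absolute value. Thus $\tilde{\mathbb E}\tau^2\le x'\doteq\sum_t(a_t^2+a_t^4)$. Jensen's inequality and (6) give

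$$
\mathbb P(F_0)\ge\frac{(3/4)^{q+1}}{e\,(q+1)}\,(1+4\sqrt{x'})^{-q}\,G .
$$

To finish, use $1+4\sqrt{x'}\le\sqrt{17(1+x')}$, $q+1\le2^q$, $8\sqrt{17}/3<11$ and $4e/3<4$. $\square$

### 3.2 Identifying a "constant in noise"

Here $d=1$ and $\varphi_t=1$. The bound (1) was proved for signs that are modified to make the interval bounded:

- **A4** *For all $i\ge1$, the first two signs are fixed as $\alpha_{i,1}=1$ and $\alpha_{i,2}=-1$.*

We treat both versions, and A4 is in force only where it is mentioned.

The next lemma has general weights because it is used again in Section 3.3. Its second part combines exponential tilting with a normal approximation, as in Bahadur and Ranga Rao (1960) and Polyanskiy et al. (2010). An additional step makes the bound uniform over the noise class.

**Lemma 5.** *Assume A1 and A3 with $\sigma=1$. Let $a\in\mathbb R^n$, $x=\|a\|^2$ and $X_t=2a_t(w_t-a_t)/(k+1)$. Let $b_{i,t}$ be i.i.d. uniform on $\{0,1\}$ and independent of the noise, and put*

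$$
Q_k\doteq\mathbb P\Big(\sum_tb_{i,t}X_t\ge0\ \text{ for }i=1,\dots,k\Big).
$$

*(a) We have $Q_k\le\prod_t\rho_k(a_t)$.*

*(b) If $\max_t|a_t|\le A$, then $Q_k\le C(1+x)^{-k/2}\prod_t\rho_k(a_t)$, where $C$ depends only on $k$ and $A$.*

**Proof.** (a) Put $\beta_t=\frac2{k+1}\sum_{i=1}^kb_{i,t}$. Adding the $k$ inequalities gives $\sum_t\beta_ta_t(w_t-a_t)\ge0$. By the exponential Markov inequality, the probability of this event, given $\{b_{i,t}\}$, is at most

$$
\prod_t\exp\big(-a_t^2(\beta_t-\beta_t^2/2)\big).\tag{7}
$$

Take expectations and use (4).

(b) All constants below are positive and depend only on $k$ and $A$. Since $\mathbb E\cosh((A+1)w_t)\le e^{(A+1)^2/2}$, there is a $K=K(A)$ such that

$$
\mathbb E\big[w_t^2\cosh(Aw_t)\,\mathbb I(|w_t|>K)\big]\le1/4 .
$$

If $|w_t|\le K$, then $|X_t|\le L\doteq A(A+K)$. Define

$$
f_t=\tfrac12(1+e^{X_t}),\qquad v_t=X_t^2\,\mathbb I(|w_t|\le K),\qquad V=\sum_tv_t .
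$$

*Step 1: conditioning on the noise.* Let $T=\sum_tb_{1,t}X_t$. Tilt the bits so that $\tilde{\mathbb P}(b_{1,t}=1)=e^{X_t}/(1+e^{X_t})$. Then

$$
\mathbb P(T\ge0\mid w)=\tilde{\mathbb E}\big[e^{-T}\,\mathbb I(T\ge0)\big]\prod_tf_t .
$$

The part of $T$ coming from indices with $|w_t|\le K$ has tilted variance $\tau^2\ge e^{-L}V/4$. Its centered summands are independent and bounded by $L$. If $V>0$, the Berry–Esseen theorem shows that its distribution function is uniformly within $C_0L/\tau$ of the corresponding normal one, where $C_0$ is absolute.

Conditioning on the remaining summands, we see that $T$ falls into any given unit interval with tilted probability at most $(1+2C_0L)/\tau$. Sum over the intervals $[j,j+1)$, $j\ge0$, with weights $e^{-j}$. Since the tilted expectation is also at most $1$, we obtain

$$
\mathbb P(T\ge0\mid w)\le C_1(1+V)^{-1/2}\prod_tf_t .\tag{8}
$$

*Step 2: a bound for one coordinate.* We claim that

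$$
\mathbb Ef_t^k\le\rho_k(a_t),\qquad\mathbb E[f_t^ke^{-v_t}]\le\rho_k(a_t)\,e^{-ca_t^2}.\tag{9}
$$

Drop the index $t$. By the binomial theorem, (4) and A3,

$$
\delta_1\doteq\rho_k(a)-\mathbb Ef^k=\mathbb E_\beta\Big[e^{-\beta a^2}\big(e^{\beta^2a^2/2}-\mathbb E_we^{\beta aw}\big)\Big]
$$

is an average of nonnegative terms. This proves the first claim.

Let $\delta_2\doteq\mathbb E[f^k(1-e^{-v})]\ge0$. As $\rho_k\le1$, the second claim follows once we show that $\delta_1+\delta_2\ge ca^2$. Put $\lambda=2a/(k+1)$ and $\mu=\mathbb E[w^2\,\mathbb I(|w|\le K)]$.

Suppose that $\mu\cosh(AK)\le1/4$. Then $\mathbb E[w^2\cosh(Aw)]\le1/2$. By symmetry and $|\lambda|\le A$,

$$
\mathbb Ee^{\lambda w}=\mathbb E\cosh(\lambda w)\le1+\tfrac12\lambda^2\,\mathbb E[w^2\cosh(Aw)]\le e^{\lambda^2/2}-\lambda^2/4 .
$$

Keeping only the term $J=1$ gives $\delta_1\ge k2^{-k}e^{-A^2}\lambda^2/4$.

Suppose instead that $\mu\cosh(AK)>1/4$. By symmetry, $\mathbb Ev\ge\lambda^2\mu$. Also $f\ge1/2$ and $1-e^{-v}\ge ve^{-L^2}$. Therefore $\delta_2\ge2^{-k}e^{-L^2}\lambda^2/(4\cosh(AK))$. This proves (9).

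*Step 3: averaging.* The $k$ sums are independent given the noise, so $Q_k=\mathbb E[\mathbb P(T\ge0\mid w)^k]$. Considering the cases $V\ge cx/2$ and $V<cx/2$ gives

$$
(1+V)^{-k/2}\le(1+cx/2)^{-k/2}+e^{cx/2-V}.
$$

By (8), (9) and the independence of the noises,

$$
Q_k\le C_1^k\big[(1+cx/2)^{-k/2}+e^{-cx/2}\big]\prod_t\rho_k(a_t),
$$

which implies (b). $\square$

We can now state the sharp form of (1).

**Theorem 6.** *Let $d=1$, $\varphi_t=1$ and $a=\varepsilon/\sigma>0$, and put*

$$
P_n\doteq\sup_w\,\mathbb P\Big(\sup_{\theta\in\mathcal C_p}|\theta-\theta^*|\ge\varepsilon\Big).
$$

*(a) For all $n$ and $1\le k\le q$, we have $P_n\le2^{k+1}B_k\,\rho_k(a)^n$.*

*(b) There are $c,C>0$, depending only on $m$, $q$ and $a$, such that for all $n$,*

$$
c\,n^{-q/2}\rho_q(a)^n\ \le\ P_n\ \le\ C\,n^{-q/2}\rho_q(a)^n .
$$

*(c) Under A4, part (a) holds with the exponent $n-1$, and part (b) holds for all sufficiently large $n$.*

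**Proof.** We keep general scalar regressors in the first part of the argument, and write $a_t=\varepsilon\varphi_t$. Let

$$
M_i^\pm(s)=\sum_{t:\,\alpha_{i,t}=\pm1}\varphi_t(w_t-s\varphi_t),\qquad M_i=\max(M_i^+,M_i^-).
$$

At $\theta=\theta^*+s$, the difference $S_0^2-S_i^2$ is a positive multiple of $M_i^+(s)M_i^-(s)$. Hence $\theta^*+s\in\mathcal C_p$ implies that the $q$th largest of the values $M_i(s)$ is nonnegative. This order statistic is continuous and nonincreasing in $s$. Thus $\sup\mathcal C_p\ge\theta^*+\varepsilon$ implies at least $q$ of the events $E_i=\{M_i(\varepsilon)\ge0\}$.

A union bound over the $2^k$ choices of superscripts gives $\mathbb P(E_1\cap\dots\cap E_k)\le2^kQ_k$. The lower endpoint is handled by replacing $w$ with $-w$. By Lemma 3,

$$
\mathbb P\Big(\sup_{\theta\in\mathcal C_p}|\theta-\theta^*|\ge\varepsilon\Big)\le2^{k+1}B_kQ_k .\tag{10}
$$

Lemma 5 now gives (a) and, with $k=q$, the upper bound in (b). The lower bound is Theorem 4 at $\theta=\theta^*-\varepsilon$.

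It remains to prove (c). Write the union bound as $2^k$ times an average over independent uniform superscripts $\xi_1,\dots,\xi_k$. Under A4, the bits $b_{i,t}=(1+\xi_i\alpha_{i,t})/2$ with $t\neq2$ are still independent and uniform. The factor with $t=2$ in (7) is at most $1$. This gives (a) with $n-1$.

The upper bound in (b) persists because A4 amounts to conditioning on an event of probability $4^{-(m-1)}$.

For the lower bound, apply Theorem 4 to the observations $3,\dots,n$ at $\theta=\theta^*-\varepsilon$, with $\Psi$ the sum of the coordinates. Write $\Sigma_i=\sum_{t\ge3}\alpha_{i,t}\nu_t$. With probability at least $c\,n^{-q/2}\rho_q(a)^n$, at least $q$ indices $i\ge1$ satisfy $\Sigma_i\ge\Sigma_0$. We may also require $\Sigma_0\ge0$, because

$$
\mathbb P(\Sigma_0<0)\le e^{-(n-2)a^2/2}=o\big(n^{-q/2}\rho_q(a)^n\big)
$$

by (5). The event $\{\nu_2<0<\nu_1+\nu_2\}$ is independent of these events and has a fixed positive probability. On the intersection, the same indices satisfy

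$$
nS_i=\Sigma_i+\nu_1-\nu_2>\Sigma_0+\nu_1+\nu_2=nS_0>0,
$$

so $\theta\in\mathcal C_p$. $\square$

Since $B_1=(m-1)/q\le m-q$, the choice $k=1$ in (c) already implies (1). The best $k$ therefore gives a bound that is never worse than (1), for any $n$, $m$ and $q$.

**Corollary 7.** *For fixed $m$, $q$ and $a$, the smallest $n$ with $P_n\le\delta$ is*

$$
\frac{\ln(1/\delta)-\frac q2\ln\ln(1/\delta)}{-\ln\rho_q(a)}+O(1)\qquad\text{as }\delta\to0 .
$$

*For every $\delta\in(0,1)$ and every integer $k$ with $a^2<k\le q$, we have $P_n\le\delta$ whenever*

$$
n\ge\frac{2\sigma^2}{\varepsilon^2}\Big(1+\frac1{k-a^2}\Big)\Big(\ln\frac2\delta+k\ln\frac{2e}{1-p}\Big).
$$

**Proof.** By Theorem 6(b), the smallest such $n$ satisfies $-n\ln\rho_q(a)+\frac q2\ln n=\ln(1/\delta)+O(1)$, which gives the first claim. The second combines Theorem 6(a), Lemma 3 and (5). $\square$

### 3.3 Scalar linear regression

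The same argument covers arbitrary scalar regressors, with no lower bound on $|\varphi_t|$.

**Theorem 8.** *Assume A2 and $d=1$. Put $a_t=\varepsilon\varphi_t/\sigma$ and $x=\sum_ta_t^2$, and define $P_n$ as in Theorem 6. For $1\le k\le q$,*

$$
P_n\le2^{k+1}B_k\prod_t\rho_k(a_t).
$$

*If $\max_t|a_t|\le A$, then*

$$
c\,(1+x)^{-q/2}\prod_t\rho_q(a_t)\ \le\ P_n\ \le\ C\,(1+x)^{-q/2}\prod_t\rho_q(a_t),
$$

*where $c,C>0$ depend only on $m$, $q$ and $A$.*

**Proof.** The upper bounds follow from (10) and Lemma 5. The lower bound is Theorem 4, since $\sum_t(a_t^2+a_t^4)\le(1+A^2)x$. $\square$

**Corollary 9.** *Assume A1 and A3. Let the scalar regressors be i.i.d., almost surely nonzero, and independent of the noise, the signs and $\pi$. Put $\bar\rho_k=\mathbb E\rho_k(\varepsilon\varphi_1/\sigma)$. For $1\le k\le q$,*

$$
\mathbb P\Big(\sup_{\theta\in\mathcal C_p}|\theta-\theta^*|\ge\varepsilon\Big)\le2^{k+1}B_k\,\bar\rho_k^{\,n}.
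$$

*If the noise is Gaussian and $\mathbb E\varphi_1^2<\infty$, this probability is at least $c\,n^{-q}\bar\rho_q^{\,n}$, with $c>0$ independent of $n$.*

**Proof.** For the upper bound, average Theorem 8 over the regressors. Theorem 4 gives the lower bound $c'\,\mathbb E[(1+x)^{-q}\prod_t\rho_q(a_t)]$. Reweight the distribution of each $a_t$ by $\rho_q(a_t)/\bar\rho_q$. The mean of $x$ is then $O(n)$, and Jensen's inequality finishes the proof. $\square$

By Jensen's inequality, $\bar\rho_1^{\,2}\le\frac12+\frac12\mathbb Ee^{-\varepsilon^2\varphi_1^2/\sigma^2}$. For i.i.d. regressors, even $k=1$ therefore at least doubles the exponent in Theorem 10 of Szentpéteri and Csáji (2024a).

### 3.4 General linear regression and the outer approximation

For $d>1$, the perturbed sums can point in different directions, and the reduction to subsample means is no longer available. We show that the rate is nevertheless the scalar rate in the least favorable direction. Put

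$$
x\doteq\frac{n\varepsilon^2}{\sigma^2},\qquad r\doteq\sqrt x,\qquad G_k\doteq\max_{\|\Delta\|_n=\varepsilon}\ \prod_{t=1}^n\rho_k\Big(\frac{\varphi_t^{\mathsf T}\Delta}\sigma\Big).
$$

Let $U$ be the $n\times d$ matrix with rows $\varphi_t^{\mathsf T}(n\bar R_n)^{-1/2}$. Its columns are orthonormal, and $G_k=\max_{\|u\|=1}\prod_t\rho_k(r(Uu)_t)$. Let $H=UU^{\mathsf T}$, $H^\perp=I-H$ and $D_i=\operatorname{diag}(\alpha_i)$.

For a tuple $\omega=(u_1,v_1,\dots,u_k,v_k)$ of unit vectors in $\mathbb R^d$, define

$$
c_i=v_i^{\mathsf T}U^{\mathsf T}D_iUu_i,\qquad z_i=H^\perp D_iUu_i,
$$

$$
\bar c=\frac{1+\sum_{i=1}^kc_i}{k+1},\qquad\bar z=\frac{\sum_{i=1}^kz_i}{k+1},\qquad\kappa(\omega)=\bar c^{\,2}+\|\bar z\|^2 .
$$

The vector $(\bar c,\bar z)$ is the average of $(1,0)$ and the vectors $(c_i,z_i)$. All of these have norm at most $1$, so $0\le\kappa(\omega)\le1$.

The next lemma shows that using different directions cannot be worse than using the least favorable one throughout.

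**Lemma 10.** *Under A2, every deterministic $\omega$ satisfies $\mathbb E\,e^{-x(1-\kappa(\omega))/2}\le G_k$.*

**Proof.** Let $g_0\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_n)$ be independent of each other and of the signs. Put

$$
\lambda=\frac r{k+1},\qquad h_i=g_0Uv_i+H^\perp g,\qquad F_u(h)=\prod_t\cosh\big(\lambda h_t(Uu)_t\big).
$$

Note that $h_i^{\mathsf T}D_iUu_i=g_0c_i+g^{\mathsf T}z_i$. Averaging over the independent matrices $D_i$ and applying Hölder's inequality, we get

$$
\mathbb Ee^{x\kappa/2}=\mathbb Ee^{r(\bar cg_0+\bar z^{\mathsf T}g)}=\mathbb E\Big[e^{\lambda g_0}\prod_{i=1}^kF_{u_i}(h_i)\Big]\le\prod_{i=1}^k\Big(\mathbb E\big[e^{\lambda g_0}F_{u_i}(h_i)^k\big]\Big)^{1/k}.\tag{11}
$$

Let $\Pi_i$ be the orthogonal projection onto the span of $Uv_i$ and the range of $H^\perp$. The pair $(g_0,h_i)$ has the same distribution as $(g^{\mathsf T}Uv_i,\Pi_ig)$. The variable $g^{\mathsf T}Uv_i$ is a function of $\Pi_ig$, and $\Pi_ig=\mathbb E[g\mid\Pi_ig]$. The function $F_u^k$ is convex, because it is an average of exponentials of linear forms. The conditional Jensen inequality therefore gives

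$$
\mathbb E\big[e^{\lambda g_0}F_{u_i}(h_i)^k\big]\le\mathbb E\big[e^{\lambda g^{\mathsf T}Uv_i}F_{u_i}(g)^k\big]=\mathbb E\big[F_{v_i}(g)F_{u_i}(g)^k\big].
$$

For the equality we averaged over sign changes of the coordinates of $g$, which leave $F_{u_i}$ unchanged.

By Hölder's inequality and (4), the last expectation is at most

$$
\max_{\|u\|=1}\mathbb EF_u(g)^{k+1}=\max_{\|u\|=1}\prod_t\mathbb E\cosh^{k+1}\!\Big(\frac{r(Uu)_tZ}{k+1}\Big)=e^{x/2}G_k .
$$

Substituting this into (11) proves the lemma. $\square$

**Theorem 11.** *Assume A1–A3. For all $\varepsilon>0$ and $1\le k\le q$,*

$$
\mathbb P\Big(\sup_{\theta\in\mathcal O_p}\|\theta-\theta^*\|_n\ge\varepsilon\Big)\le B_k\Big(5+\frac{5x}{dk}\Big)^{3dk}G_k .\tag{12}
$$

*If $d=1$, the middle factor can be replaced by $2^{2k+1}$. Conversely, for Gaussian noise,*

$$
\mathbb P\Big(\sup_{\theta\in\mathcal C_p}\|\theta-\theta^*\|_n\ge\varepsilon\Big)\ge\frac{G_q}{4\cdot11^q(1+x)^q}.\tag{13}
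$$

*Since $\mathcal C_p\subseteq\mathcal O_p$, both bounds hold for both regions.*

**Proof.** For (13), apply Theorem 4 at $\theta=\theta^*-\Delta$, where $\Delta$ attains $G_q$, and use $1+x+x^2\le(1+x)^2$.

The supremum in (12) equals $\|Hw\|/\sqrt n+\gamma$. By Lemma 3, it suffices to bound the probability of $E_1\cap\dots\cap E_k$, where $E_i=\{\|Hw\|+\sqrt n\,\gamma_i\ge r\}$.

*Step 1: one perturbation.* We claim that on $E_i$ there are unit vectors $u_i,v_i$ such that

$$
(r-\|Hw\|)(1-c_i)\le z_i^{\mathsf T}w .\tag{14}
$$

If $r\le\|Hw\|$, the left side is nonpositive, and it is enough to choose the sign of $u_i$ so that $z_i^{\mathsf T}w\ge0$.

Otherwise, put $\zeta=\sqrt n\,S_0(\theta)$. Then $\nu(\theta)=U\zeta+H^\perp w$ and $\sqrt n\,S_i(\theta)=U^{\mathsf T}D_i\nu(\theta)$. For every $0<s<r-\|Hw\|$, the definition of $\gamma_i$ provides a $\zeta$ with

$$
s\le\|\zeta\|\le\|U^{\mathsf T}D_i(U\zeta+H^\perp w)\| .
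$$

Let $v_i$ be the direction of $\zeta$, and let $u_i$ be the direction of the vector on the right. Then $\|\zeta\|\le c_i\|\zeta\|+z_i^{\mathsf T}w$, and hence $s(1-c_i)\le z_i^{\mathsf T}w$. Letting $s\uparrow r-\|Hw\|$ and using the compactness of the unit sphere proves (14).

*Step 2: combining the perturbations.* Choose a unit vector $u_0$ with $\|Hw\|=(Uu_0)^{\mathsf T}w$. Summing (14) over $i\le k$ gives

$$
r(1-\bar c)\le\big((1-\bar c)Uu_0+\bar z\big)^{\mathsf T}w .
$$

The vector multiplying $w$ has norm $b$, where $b^2=(1-\bar c)^2+\|\bar z\|^2$. Moreover,

$$
1-\bar c=\tfrac12(b^2+1-\kappa)\ge b\sqrt{1-\kappa}.
$$

Let $\xi(u_0,\omega)$ be that vector divided by $b$. If $b=0$, then $\kappa=1$, and we take $\xi=Uu_0$. Thus, on $E_1\cap\dots\cap E_k$, some pair $(u_0,\omega)$ satisfies

$$
\xi(u_0,\omega)^{\mathsf T}w\ge r\sqrt{1-\kappa(\omega)} .\tag{15}
$$

For a fixed pair and given the signs, (15) has probability at most $e^{-x(1-\kappa(\omega))/2}$. If $d=1$, there are only $2^{2k+1}$ pairs, so Lemma 10 proves the claim in that case.

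*Step 3: discretization.* Let $\Pi$ be the orthogonal projection onto the span of the columns of $U,D_1U,\dots,D_kU$. It depends only on the signs, and its rank is at most $2dk$. Its range contains the unit vector $\xi$, so (15) implies $\|\Pi w\|^2\ge x(1-\kappa(\omega))$.

For $0<\eta<1$, take an $\eta$-net $\mathcal S$ of the unit sphere with $|\mathcal S|\le(3/\eta)^d$ (Vershynin, 2018, Corollary 4.2.13). Moving each component of $\omega$ by at most $\eta$ moves $(\bar c,\bar z)$ by at most $2\eta$, and changes $\kappa$ by at most $4\eta$. Hence some $\omega'\in\mathcal S^{2k}$ satisfies

$$
\|\Pi w\|^2\ge x\big(1-\kappa(\omega')-4\eta\big).\tag{16}
$$

Condition on the signs, and introduce an independent standard normal vector $g$, as in Hsu et al. (2012). By A1 and A3,

$$
\mathbb Ee^{(1-\eta)\|\Pi w\|^2/2}=\mathbb Ee^{\sqrt{1-\eta}\,g^{\mathsf T}\Pi w}\le\mathbb Ee^{(1-\eta)\|\Pi g\|^2/2}\le\eta^{-dk}.
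$$

By Markov's inequality, for a fixed $\omega'$ the conditional probability of (16) is at most $\eta^{-dk}e^{5\eta x/2}e^{-x(1-\kappa(\omega'))/2}$. Summing over $\omega'$ and applying Lemma 10 gives

$$
\mathbb P(E_1\cap\dots\cap E_k)\le(9/\eta^3)^{dk}e^{5\eta x/2}\,G_k .
$$

Take $\eta=dk/(dk+x)$. Then $\eta x\le dk$, and $9e^{5/2}<5^3$ yields (12). $\square$

The radius of $\mathcal O_p$ is at most the supremum in (12). For a constant in noise, the rate $\rho_1(\varepsilon/(2\sigma))$ in Corollary 4 of Szentpéteri and Csáji (2024a) therefore improves to $\rho_q(\varepsilon/\sigma)$. Euclidean bounds follow from $\|v\|^2\le\|v\|_n^2/\lambda_{\min}(\bar R_n)$.

To obtain a limiting exponent, we add one assumption.

- **A5** *There is a square-integrable random vector $\varphi$ with $R\doteq\mathbb E\varphi\varphi^{\mathsf T}\succ0$ such that $\frac1n\sum_{t\le n}h(\varphi_t)\to\mathbb Eh(\varphi)$ for every continuous $h$ of at most quadratic growth.*

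It holds for almost every realization of i.i.d. copies of such a $\varphi$.

**Corollary 12.** *Assume A5, and let $\mathcal D$ be either $\mathcal C_p$ or $\mathcal O_p$. For fixed $m$, $q$ and $\varepsilon>0$,*

$$
\lim_{n\to\infty}-\frac1n\ln\sup_w\,\mathbb P\Big(\sup_{\theta\in\mathcal D}\|\theta-\theta^*\|_n\ge\varepsilon\Big)=I_q\doteq\min_{\Delta^{\mathsf T}R\Delta=\varepsilon^2}\mathbb E\Big[-\ln\rho_q\Big(\frac{\varphi^{\mathsf T}\Delta}\sigma\Big)\Big].
$$

*The exponents $I_q$ increase strictly to $\varepsilon^2/(2\sigma^2)$. If $p$ is fixed and $q=q_n\to\infty$, at any speed, the limit equals $\varepsilon^2/(2\sigma^2)$. No confidence region with coverage at least $p$ under Gaussian noise has a larger exponent than this.*

**Proof.** By A5 and Lemma 2, the functions $\Delta\mapsto-\frac1n\sum_t\ln\rho_k(\varphi_t^{\mathsf T}\Delta/\sigma)$ converge pointwise and are uniformly Lipschitz on bounded sets. Hence they converge uniformly on bounded sets. Since $\bar R_n\to R$, it follows that $-\frac1n\ln G_k\to I_k$. Theorem 11 with $k=q$ gives the first claim.

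By Lemma 2 and monotone convergence, the expectation defining $I_k$ increases strictly to $\varepsilon^2/(2\sigma^2)$ at every point of the compact constraint set. Dini's theorem makes the convergence uniform, which gives the second claim.

Let $q_n\to\infty$ with $p$ fixed. For each fixed $k$, the factor $B_k$ stays bounded by Lemma 3, so (12) shows that the lower limit is at least $I_k$. It is therefore at least $\varepsilon^2/(2\sigma^2)$.

Conversely, take Gaussian noise, any region with coverage at least $p$ for every true parameter, and a $\theta$ with $\|\theta-\theta^*\|_n=\varepsilon$. By the Neyman–Pearson lemma, the region contains $\theta$ with probability at least $\mathbb P(Z\ge\sqrt x-z_p)$, where $z_p$ is the $p$-quantile of $Z$. This probability has exponent $\varepsilon^2/(2\sigma^2)$. $\square$

In particular, any bound on this probability that is obtained by multiplying a bound for $m=2$ by $m-q$ has exponent at most $I_1$. It cannot be sharp when $q\ge2$.

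*Remark.* In the arXiv version of Szentpéteri and Csáji (2024b, Theorem 2), one branch of the diameter bound grows only like $\ln^{1/4}(1/\delta)$, and its stated range includes exponentially small $\delta$. Taken literally, it would conflict with (13). That branch cannot hold on the whole range, as can be seen directly. For a constant in Gaussian noise and $m=2$, the length of the interval, when finite, is the absolute difference of two complementary subsample means. Its $(1-\delta)$-quantile is thus at least $2\sigma z_{1-\delta/2}/\sqrt n$, which grows like $\ln^{1/2}(1/\delta)$.

## 4. Numerical comparison

We evaluate the formulas for a constant in noise with $\varepsilon=\sigma$. The bound (1) has exponent $0.219$ for every $q$. The exact exponents are:

| $q$ | 1 | 2 | 3 | 5 | $\infty$ |
|---|---|---|---|---|---|
| $-\ln\rho_q(1)$ | 0.219 | 0.313 | 0.362 | 0.410 | 0.500 |

For a 95% interval with $m=100$ and $q=5$, under A4, the explicit bounds are:

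| $n$ | Bound (1) | Theorem 6(c) | Best $k$ |
|---|---|---|---|
| 40 | $7.4\cdot10^{-2}$ | $1.5\cdot10^{-2}$ | 1 |
| 100 | $1.4\cdot10^{-7}$ | $6.7\cdot10^{-11}$ | 3 |
| 400 | $4.2\cdot10^{-36}$ | $3.5\cdot10^{-62}$ | 5 |

As $\varepsilon/\sigma\to0$, inequality (5) shows that SPS attains the fraction $q/(q+1)$ of the optimal exponent. At the 95% level, this fraction is $1/2$ for $m=20$, $5/6$ for $m=100$, and $50/51$ for $m=1000$.

## 5. Conclusions

We have determined the worst-case geometric rate at which SPS regions concentrate around the true parameter under subgaussian noise. For fixed $m$ and $q$, the rate depends on $q$ but not on $m$. It is shared by the outer ellipsoid, and it cannot be improved by changing the test statistic. For scalar SPS intervals with bounded regressors, the worst-case probability is determined up to constant factors.

For $d>1$, the polynomial factors in our upper and lower bounds do not match. Our lower bounds also concern the distance from $\theta^*$, so the exact exponent of the diameter remains open.
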